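# Identification of diffusion processes from their first two conditional moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-maximum likelihood estimator of a diffusion sampled at a fixed period depends on the model only through the conditional mean and variance. Its theory assumes that these two functions determine the equation. This assumption is examined here for scalar equations and for oscillators. For scalar equations it fails, and the failure is stable under perturbation. At every sampling period there is an open set of smooth, uniformly elliptic, geometrically ergodic equations, each of which has exactly the same conditional mean and variance, at every starting point, as uncountably many others. For completely observed second-order equations the answer is the opposite. An explicit formula, in which the sampling period does not appear, gives the drift and the diffusion matrix in terms of the two moments. At every period, it identifies a generic smooth equation as well as the stochastic Van der Pol oscillators.

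## 1 Introduction

The transition density of a stochastic differential equation (SDE) is seldom available, so estimation from observations distant in time often relies on conditional moments. The quasi-maximum likelihood (QML) estimator (Bollerslev & Wooldridge 1992) and the linear and quadratic martingale estimating functions (Bibby & Sørensen 1995, 1996) use only the first two. Much work has gone into computing these moments accurately. Kessler (1997) expands them in the sampling period, Jimenez (2012) refines a numerical scheme between consecutive observations, and Höök & Lindström (2015) solve the backward equation.

At a fixed period, such refinements lead at best to the exact QML estimator. Its consistency rests on the hypothesis that different equations have different moments. Jimenez (2012) assumes this, regards it as typical of ergodic diffusions, and tests the method on scalar equations and on Van der Pol oscillators.

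Earlier results suggest that scalar equations are the safe case. An ergodic scalar diffusion is determined by its transition law at any one period (Hansen & Scheinkman 1995), and both coefficients can be estimated nonparametrically (Gobet et al. 2004). Oscillators, on the other hand, are the classical source of aliasing (Phillips 1973).

For two moments, the question is an inverse parabolic problem with data at a final time. Isakov (1991) proved uniqueness for problems of this type under monotonicity conditions, and gave a counterexample for an unknown source. Cristofol & Kawano (2026) give a counterexample for an unknown potential, while Lin & Lin (2026) recover a diffusivity by means of suitable boundary inputs. Ekström et al. (2013) construct martingale diffusions with a prescribed marginal law. None of these results covers the QML problem, in which both coefficients are unknown, the initial data must be $x$ and $x^2$, and there is no boundary input.

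The main result of this paper is that two moments do not determine an ergodic scalar diffusion, even generically. The proof starts from a birth and death chain with four interior states for which the map from rates to variances reverses orientation. Infinitely many copies of this chain are then coupled, smoothed and given a restoring drift.

For second-order equations, the coefficients are shown to solve a square linear system built from the two moments. The existing contrasts for these equations rely on short sampling periods (see, e.g., Pokern et al. 2009, Ditlevsen & Samson 2019), whereas this system is exact at every period.

Section 2 fixes the notation. Scalar equations are treated in Section 3 and second-order equations in Section 4. Section 5 deals with the oscillators tested by Jimenez (2012).

## 2 Notation and preliminaries

Let $Z$ solve an autonomous SDE in $\mathbb R^d$, and let $z_0,\dots,z_{M-1}$ be its values at the times $k\delta$, with $\delta>0$ fixed. Put $\mu(z)=E_zZ_\delta$ and $\Sigma(z)=\operatorname{Cov}_zZ_\delta$. A QML estimator minimizes, over a family of equations, the contrast

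$$U_M=\sum_{k=1}^{M-1}\Big[\ln\det\Sigma(z_{k-1})+(z_k-\mu(z_{k-1}))^\top\Sigma(z_{k-1})^{-1}(z_k-\mu(z_{k-1}))\Big].$$

**Definition 1.** Two equations are *moment equivalent* at period $\delta$ if their functions $\mu$ and $\Sigma$ coincide everywhere.

Moment equivalent equations have the same contrast for every data set.

Denote by $C_b^k$ the functions with bounded continuous derivatives of orders $0,\dots,k$. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$. For $k\in\mathbb Z$, let $\mathcal H^k$ be the uniformly local Sobolev space with norm $\sup_y\|\chi(\cdot-y)g\|_{H^k(\mathbb R)}$. For $k\ge1$ it is a Banach algebra, and $C_b^k\subset\mathcal H^k\subset C_b^{k-1}$. Multiplication is continuous from $\mathcal H^1\times\mathcal H^{-1}$ to $\mathcal H^{-1}$.

The following uniform version of the implicit function theorem will be used three times.

**Lemma 2.** *Let $G_{\omega,\varepsilon}$ map a ball of fixed radius about $y_\omega$, in a Banach space, into that space. Here $\omega$ ranges over any set and $\varepsilon$ is a small scalar or vector parameter. Suppose that:*

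- *the second derivatives of these maps are uniformly bounded;*
- *$G_{\omega,0}(y_\omega)=0$ and $\|DG_{\omega,0}(y_\omega)^{-1}\|\le C$;*
- *$G_{\omega,\varepsilon}(y_\omega)$ and $DG_{\omega,\varepsilon}(y_\omega)$ are continuous at $\varepsilon=0$, uniformly in $\omega$.*

*Then, for small $\varepsilon$, each $G_{\omega,\varepsilon}$ has a zero $y_{\omega,\varepsilon}$ with $\|DG_{\omega,\varepsilon}(y_{\omega,\varepsilon})^{-1}\|\le2C$, and $\sup_\omega\|y_{\omega,\varepsilon}-y_\omega\|\to0$ as $\varepsilon\to0$.*

**Proof.** Take any sufficiently small $\rho$, and then $\varepsilon$ small. For every $\omega$, the map $y\mapsto y-DG_{\omega,0}(y_\omega)^{-1}G_{\omega,\varepsilon}(y)$ has derivative of norm at most $1/2$ on the ball of radius $\rho$ about $y_\omega$, and it moves the centre by at most $\rho/2$. Its fixed point has the stated properties. ∎

## 3 Scalar equations

Consider

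$$dX=b(X)\,dt+\sqrt{2a(X)}\,dW,\qquad L=a\partial^2+b\partial .$$

Let $\mathcal S$ be the set of pairs $\theta=(b,a)$ with $b,a\in C_b^\infty(\mathbb R)$ and $\inf a>0$.

**Theorem 3.** *For every $\delta>0$ there are a constant $c>0$ and a nonempty set $\mathcal U\subset\mathcal S$, open for the $C_b^1$ norm, with the following property. Each $\theta\in\mathcal U$ belongs to a family $\theta_\omega=(b_\omega,a_\omega)\in\mathcal S$, $\omega\in\{1,2\}^{\mathbb Z}$, such that*

1. *all the $\theta_\omega$ are moment equivalent at period $\delta$;*
2. *$\|a_\omega-a_{\omega'}\|_\infty\ge c$ whenever $\omega\ne\omega'$;*
3. *each sampled process is geometrically ergodic, and its invariant law has a finite exponential moment.*

Multiplying both coefficients by a constant rescales time, so $\delta=1$ is assumed in the rest of this section.

### 3.1 A chain with four interior states

A Jacobi matrix is a real symmetric tridiagonal matrix with positive entries next to the diagonal. For such a matrix $H$, with diagonal $d_1,\dots,d_n$, and for $f\in\mathbb R^n$, put

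$$J(H,f)_{ij}=\frac{\partial(e^Hf)_i}{\partial d_j}=\int_0^1(e^{(1-t)H})_{ij}\,(e^{tH}f)_j\,dt,\qquad J(H)=J(H,e_1).$$

**Lemma 4.** *There is a $4\times4$ Jacobi matrix with $\det J(H)<0$.*

**Proof.** The matrix is built one row at a time. Given $H$ of size $n$, let

$$H'=\begin{pmatrix}H&\varepsilon e_n\\ \varepsilon e_n^\top&\Lambda\end{pmatrix},\qquad \Lambda\to\infty,\qquad \varepsilon^2e^\Lambda=O(\Lambda^5).$$

Keep $\varepsilon$ fixed, and let the diagonal entries of $H'$ vary in complex discs of radius 1 about their values. Write $d=d_{n+1}$, $R=(d-H)^{-1}$ and $z=\varepsilon^2e^{d}R_{n1}$.

In the Dyson series of $e^{H'}$ in powers of $\varepsilon$, the terms of order at least $k$ add up to $O(\varepsilon^ke^\Lambda)$. Only odd orders contribute to the entry $(n+1,1)$, and only even orders to the entries $(i,1)$ with $i\le n$. The terms of orders one and two in these entries are

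$$\varepsilon e^{d}\int_0^1(e^{s(H-d)})_{n1}\,ds,\qquad \varepsilon^2e^{d}\iint_{s,t\ge0,\ s+t\le1}(e^{t(H-d)})_{in}(e^{s(H-d)})_{n1}\,ds\,dt .$$

Extending the integrals to infinity changes them by $O(e^{-\Lambda})$. Hence

$$(e^{H'})_{i1}=(e^H)_{i1}+zR_{in}+O(e^{-\Lambda/2})\quad(i\le n),\qquad \varepsilon(e^{H'})_{n+1,1}=z+O(e^{-\Lambda/2}).\tag{1}$$

By Cauchy's estimate, (1) may be differentiated with respect to the diagonal entries. It is now applied three times.

*Second row.* Take $H=(0)$ and $\varepsilon^2e^\Lambda=3\Lambda^2$. The main part of $(e^{H'})_{11}$ is $e^{d_1}+\varepsilon^2e^{d_2}(d_2-d_1)^{-2}$, so the first row of $J(H')$ tends to $(1,3)$. This gives a $2\times2$ matrix $H_2$ with $J(H_2)_{12}>2J(H_2)_{11}$.

*Third row.* Take $H=H_2$, with off-diagonal entry $\gamma$, and $\varepsilon^2e^\Lambda=p\Lambda^4/\gamma$, where $p>0$. With $P=(d-d_1)(d-d_2)-\gamma^2$,

$$R_{21}R_{12}=\gamma^2/P^2,\qquad R_{21}R_{22}=\gamma(d-d_1)/P^2 .$$

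The gradients of these two functions in $(d_1,d_2)$ are $O(\Lambda^{-5})$ and $\gamma\Lambda^{-4}(1,2)+O(\Lambda^{-5})$. The leading $2\times2$ minor of $J(H')$ therefore tends to

$$\det\left[J(H_2)+p\begin{pmatrix}0&0\\1&2\end{pmatrix}\right]=\det J(H_2)+p\,\big(2J(H_2)_{11}-J(H_2)_{12}\big).$$

Choosing $p$ and then $\Lambda$ large gives a $3\times3$ matrix $H_3$ for which this minor is negative.

*Fourth row.* Take $H=H_3$ and choose $\varepsilon$ so that $z=p\Lambda^2$, with a new $p>0$. This is allowed because $R_{31}$ is a positive constant divided by $\det(d-H)$.

For $i\le3$, subtract $\varepsilon R_{i3}$ times the last row of $J(H')$ from row $i$. Then multiply the last row by $\varepsilon/z$. By (1), up to exponentially small errors, row $i$ becomes $\nabla(e^H)_{i1}+z\nabla R_{i3}$, and the last row becomes

$$\nabla\ln z=(0,0,0,1)+O(\Lambda^{-1}).$$

For $j\le3$ one has $\partial R_{i3}/\partial d_j=R_{ij}R_{j3}=\Lambda^{-2}1_{\{i=j=3\}}+O(\Lambda^{-3})$. Also $\partial R_{i3}/\partial d=O(\Lambda^{-2})$. Thus

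$$(\varepsilon/z)\det J(H')\to\det\big(J(H_3)+p\,e_3e_3^\top\big).$$

The coefficient of $p$ on the right is the negative minor found above. Choosing $p$ and then $\Lambda$ large completes the proof. ∎

Given increasing points $x_i$, put $w_i=(x_{i+1}-x_{i-1})/2$ and

$$(\Delta\varphi)_i=\frac1{w_i}\left(\frac{\varphi_{i+1}-\varphi_i}{x_{i+1}-x_i}-\frac{\varphi_i-\varphi_{i-1}}{x_i-x_{i-1}}\right).$$

For $q_i\ge0$, the matrix $Q=\operatorname{diag}(q)\Delta$ generates a birth and death chain on these points, and this chain is a martingale. Let $S_t$ be its variance at time $t$, as a function of the starting point. Since $\Delta x^2=2$,

$$\dot S_t=q\kappa_t=2e^{tQ}q,\qquad \kappa_t=2+\Delta S_t,\qquad S_0=0,\tag{2}$$

where products of vectors are componentwise. The map $\Phi(q)=S_1$ satisfies

$$\Phi(q)=q\int_0^1\kappa_t\,dt,\qquad D\Phi(q)g=\int_0^1e^{(1-t)Q}(g\kappa_t)\,dt.\tag{3}$$

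In the next lemma the points are $x_0,\dots,x_5$ and the two ends are absorbing. Vectors are indexed by $1,\dots,4$ and extended by zero at the ends.

**Lemma 5.** *There are points $x_0<\dots<x_5$ and distinct $q^{(1)},q^{(2)}\in(0,\infty)^4$ such that $\Phi(q^{(1)})=\Phi(q^{(2)})$ and both matrices $D\Phi(q^{(j)})$ are invertible.*

**Proof.** Put $m_i=w_i/q_i$ and $A=-\operatorname{diag}(w)\Delta$. The matrix $A$ is symmetric and positive definite, and $Q=-\operatorname{diag}(m)^{-1}A$. Let

$$h_i=\sqrt{m_i},\qquad H=-\operatorname{diag}(h)^{-1}A\operatorname{diag}(h)^{-1},\qquad f_i=2w_i/h_i .$$

By (2) and (3), $\operatorname{diag}(h)\,D\Phi(q)\operatorname{diag}(q)=J(H,f)$.

Let $H^0$ be the matrix of Lemma 4. Subtracting a multiple of the identity multiplies $J(H^0)$ by a positive number, so $H^0$ may be taken negative definite. The vector $h=\int_0^\infty e^{tH^0}e_4\,dt$ is then positive and solves $H^0h=-e_4$. Set $m_i=h_i^2$, and choose $x_1<\dots<x_5$ with

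$$(x_{i+1}-x_i)^{-1}=h_iH^0_{i,i+1}h_{i+1}\quad(i\le3),\qquad (x_5-x_4)^{-1}=h_4 .$$

Let $x_0\to-\infty$ with $m$ fixed. Comparing off-diagonal entries and row sums shows that $-A\to\operatorname{diag}(h)H^0\operatorname{diag}(h)$. Hence $H\to H^0$, while $f/|f|\to e_1$. Fix $x_0$ so that $\det D\Phi<0$ at the corresponding $q$. Since $D\Phi(0)=2I$, the Jacobian takes both signs on $(0,\infty)^4$.

By (2), $S_t$ lies for all $t>0$ in the open convex set

$$\mathcal C=\{S:\ S_i>0,\ 2+(\Delta S)_i>0\ \text{ for } i=1,\dots,4\}.$$

This set is bounded, since the maximum principle gives $S\le\bar S$, where $\bar S_i=(x_i-x_0)(x_5-x_i)$. Thus (3) gives $\Phi(q)_i\le Cq_i$.

Moreover, $S_t=(I-e^{tQ})\bar S$, and $Q$ is self-adjoint and negative for the inner product defined by $A$. It follows that $q\kappa_1=-Qe^Q\bar S$ is bounded independently of $q$. So, when $\Phi(q)$ stays in a compact subset of $\mathcal C$, each $q_i$ is bounded above and away from zero.

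The map $\Phi:(0,\infty)^4\to\mathcal C$ is therefore proper and has a Brouwer degree. Choose a sign $s$ with $s\deg\Phi\le0$. By Sard's theorem, some regular value has a preimage at which the Jacobian has sign $s$. The signs over all its preimages add up to $\deg\Phi$, so it has a second preimage. ∎

A degree argument for martingale chains was used by Ekström et al. (2013) to prove existence. Here the reversal of orientation in Lemma 4 makes it give multiplicity.

### 3.2 Dependence of the moments on the coefficients

Chains and diffusions will be compared through their speed measures. Let $\mathcal M_K\subset\mathcal H^{-1}$ be the set of positive measures that give mass at least $1/K$ to every interval of length $K$, and mass at most $K$ to every interval of length 1. Let

$$\mathcal D=\{\lambda:\ |\lambda|\ge1,\ |\arg\lambda|\le3\pi/4\},$$

and let $\Gamma$ be its boundary, oriented upwards.

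**Lemma 6.** *For each $K$ there are $C,\eta>0$ such that, for $m\in\mathcal M_K$, $\|\beta\|_\infty\le\eta$ and $\lambda\in\mathcal D$, the operator $\lambda m-\partial^2-\beta\partial:\mathcal H^1\to\mathcal H^{-1}$ has an inverse $R_{m,\beta}(\lambda)$ of norm at most $C$.*

**Proof.** The quantity $\mathcal E(\varphi)=\|\varphi'\|_2^2+\int|\varphi|^2dm$ is equivalent to $\|\varphi\|_{H^1}^2$, with constants depending only on $K$. Furthermore,

$$\operatorname{Re}\Big[e^{-i(\arg\lambda)/2}\Big(\|\varphi'\|_2^2+\lambda\int|\varphi|^2dm\Big)\Big]\ge\cos(3\pi/8)\,\mathcal E(\varphi).$$

By the Lax–Milgram lemma, $\lambda m-\partial^2:H^1\to H^{-1}$ has a uniformly bounded inverse. This persists after adding terms of order at most one with small bounded coefficients.

As in Combes & Thomas (1973), it therefore holds for the conjugate of $\lambda m-\partial^2-\beta\partial$ by the weight $\psi_y(x)=\exp(-\eta\sqrt{1+(x-y)^2})$, if $\eta$ is small. For $g\in\mathcal H^{-1}$ this gives a unique solution $\varphi$ with $\psi_y\varphi\in H^1$, and

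$$\|\psi_y\varphi\|_{H^1}\le C\|\psi_yg\|_{H^{-1}}\le C'\|g\|_{\mathcal H^{-1}}.$$

The solution does not depend on $y$, because any two of the weights are comparable. Taking the supremum over $y$ gives the bound. Uniqueness in $\mathcal H^1$ follows from $\psi_0\mathcal H^1\subset H^1$. ∎

Let $\theta=(b,a)\in(\mathcal H^1)^2$, with $\inf a>0$ and $b$ small. Put $m=1/a$ and $\beta=b/a$, and define

$$F_t(x)=E_x(X_t-x),\qquad S_t(x)=E_x(X_t-x)^2,\qquad \Psi^\theta_t=(F_t,S_t).$$

Moment equivalence means equality of $\Psi_1^\theta$. The Laplace transforms in time are

$$\hat F=\lambda^{-1}R_{m,\beta}(\lambda)\beta,\qquad \hat S=R_{m,\beta}(\lambda)\big(2\lambda^{-1}+4\hat F'+2\beta\hat F\big).\tag{4}$$

Indeed, the functions defined by (4) belong to $C_b^2$. The functions $x/\lambda+\hat F$ and $x^2/\lambda+2x\hat F+\hat S$ solve $(\lambda-L)\varphi=x$ and $(\lambda-L)\varphi=x^2$, and Itô's formula identifies them for real $\lambda\ge1$.

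The expressions (4) are holomorphic and $O(|\lambda|^{-1})$ in $\mathcal D$. Laplace inversion gives

$$\Psi_t^\theta=\frac1{2\pi i}\int_\Gamma e^{\lambda t}(\hat F,\hat S)\,d\lambda,\qquad \dot\Psi_t^\theta=\mathcal L_\theta\Psi_t^\theta+(b,2a),\tag{5}$$

where $\mathcal L_\theta(F,S)=(LF,\ LS+4aF'+2bF)$.

The resolvent identity reads

$$R_{m,\beta}-R_{\tilde m,\tilde\beta}=R_{m,\beta}\big(\lambda(\tilde m-m)+(\beta-\tilde\beta)\partial\big)R_{\tilde m,\tilde\beta}.\tag{6}$$

Each derivative with respect to the coefficients thus costs at most one power of $|\lambda|$, which the exponential in (5) absorbs. Hence $\Psi_1^\theta$ and $\dot\Psi_1^\theta$ are smooth functions of $\theta$ with values in $(\mathcal H^1)^2$. Their derivatives are bounded uniformly when $a$ and $1/a$ are bounded in $\mathcal H^1$ and $b$ is small.

Solving the differential equations behind (4) for $\hat F''$ and $\hat S''$ gains regularity, again at the cost of powers of $|\lambda|$. It follows that $\theta\mapsto\Psi_1^\theta$ is continuous with values in $(\mathcal H^3)^2$, and that

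$$\theta\in(\mathcal H^k)^2\ \Longrightarrow\ \Psi_1^\theta,\ \dot\Psi_1^\theta\in(\mathcal H^{k+1})^2\qquad(k\ge1).\tag{7}$$

When $\beta=0$, the contour integral defines a function $S_t^m\in\mathcal H^1$ for every $m\in\mathcal M_K$. It satisfies $m\dot S_t^m=(S_t^m)''+2$. Write $R_m=R_{m,0}$, and put

$$N(m)=S_1^m-\dot S_1^m,\qquad B(m)g=g+\frac1{2\pi i}\int_\Gamma e^\lambda\,\frac{1-\lambda}{\lambda}\,R_m(\lambda)(mg)\,d\lambda .$$

Let $DN(m):\mathcal H^{-1}\to\mathcal H^1$ be the derivative obtained by differentiating under the integral. By (6), $N(m)$, $DN(m)$ and the operator $B(m)$ on $\mathcal H^1$ are Lipschitz functions of $m\in\mathcal M_K$ for the $\mathcal H^{-1}$ distance.

Finally, suppose that $m$ has atoms $w_i/q_i$ at a periodic set of points $x_i$, with $q$ and $1/q$ bounded. For real $\lambda\ge1$, the function $R_m(\lambda)(mg)$ is the piecewise linear interpolant of $(\lambda-Q)^{-1}g$. Likewise, $x^2/\lambda+\hat S$ is linear between the points and solves $(\lambda-Q)\varphi=x^2$ at them. Therefore $x^2+S_t^m$ is piecewise linear, and the values at the points $x_i$ are

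$$S_1^m=\Phi(q),\qquad \dot S_1^m=q\kappa_1,\qquad B(m)g=(I-Q)\int_0^1e^{tQ}g\,dt.\tag{8}$$

### 3.3 Proof of Theorem 3

All bounds below are uniform in $\omega\in\{1,2\}^{\mathbb Z}$. The small parameter of each step is fixed before the next step begins.

**Step 1: coupling the chains.** This step is a continuation from an uncoupled limit, in the manner of MacKay & Aubry (1994). Extend the points of Lemma 5 by $x_{i+5}=x_i+x_5-x_0$. Equations (2) define an entire map $\Phi$ on $\ell^\infty(\mathbb Z)$.

Let $q_\omega^0$ vanish on $5\mathbb Z$ and equal $q^{(\omega_k)}$ on the cell $\{5k+1,\dots,5k+4\}$. The sequence $S^0=\Phi(q_\omega^0)$ is periodic and does not depend on $\omega$.

At $q_\omega^0$, row $5k$ of $Q$ is zero and $\kappa_t(5k)\ge2$. By (3), row $5k$ of $D\Phi$ has a single nonzero entry, which is diagonal and at least 2. The rows of a cell involve only that cell and its two ends, and the diagonal block of the cell is $D\Phi(q^{(\omega_k)})$. Hence $D\Phi(q_\omega^0)$ has a uniformly bounded inverse. The same holds for $\int_0^1e^{tQ}dt$, because the blocks of $Q$ have real eigenvalues.

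For small $\varepsilon>0$, Lemma 2 gives $q_\omega$ close to $q_\omega^0$ with

$$\Phi(q_\omega)=S^0+\varepsilon1_{5\mathbb Z}.$$

By (3), the entries of $q_\omega$ on $5\mathbb Z$ are bounded below by a positive multiple of $\varepsilon$. Thus $q_\omega$ and $\kappa_1$ are bounded away from zero. The operators $D\Phi(q_\omega)$, $\int_0^1e^{tQ}dt$ and $I-Q$ have uniformly bounded inverses on $\ell^\infty$.

Let $m_\omega$ be the atomic measure corresponding to $q_\omega$. By (8), $S^*=S_1^{m_\omega}$ is a periodic function independent of $\omega$. Put

$$\nu=(S^*)''+2,\qquad r_\omega=\dot S_1^{m_\omega}.$$

The function $r_\omega$ is piecewise linear and bounded away from zero, and $m_\omega=\nu/r_\omega$. Since $q^{(1)}\ne q^{(2)}$, the functions $r_\omega$ are uniformly separated in the supremum norm.

**Step 2: smoothing.** For $r\in\mathcal H^1$ near $r_\omega$, put $m=\nu/r$ and

$$G(r)=r+N(\nu/r)-S^* .$$

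The relation $m\dot S_1^m=(S_1^m)''+2$ gives

$$(m-\partial^2)(S_1^m-S^*)=m\,G(r).\tag{9}$$

By construction, $G(r_\omega)=0$.

Let $\pi:\mathcal H^1\to\ell^\infty$ be restriction to the points $x_i$. Because $\nu$ is atomic, $DG(r_\omega)=I+T\pi$ with $T:\ell^\infty\to\mathcal H^1$ uniformly bounded. Differentiating (9) at $r_\omega$ and using (8) gives

$$(I+\pi T)g=(I-Q)\,D\Phi(q_\omega)\big(q_\omega g/\pi r_\omega\big).$$

By Step 1, this operator has a uniformly bounded inverse. So has $DG(r_\omega)$, since

$$(I+T\pi)^{-1}=I-T(I+\pi T)^{-1}\pi .$$

The same argument and (8) show that $B(m_\omega)$ has a uniformly bounded inverse on $\mathcal H^1$.

Now convolve $S^*$ and $\nu$ with a Gaussian density of small variance. The results $\tilde S$ and $\tilde\nu=\tilde S''+2$ are smooth and periodic, and $\tilde\nu>0$. As the variance tends to zero, $\tilde S\to S^*$ in $\mathcal H^1$ and $\tilde\nu\to\nu$ in $\mathcal H^{-1}$. The measures $\tilde\nu/r$ remain in one set $\mathcal M_K$.

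By Section 3.2, Lemma 2 applies to $\tilde G(r)=r+N(\tilde\nu/r)-\tilde S$. It gives zeros $\tilde r_\omega$ close to $r_\omega$, at which $D\tilde G(\tilde r_\omega)$ has a uniformly bounded inverse. By continuity, so has $B(\tilde\nu/\tilde r_\omega)$.

Fix the variance and set $\tilde a_\omega=\tilde r_\omega/\tilde\nu$. These functions are bounded in $\mathcal H^1$, bounded away from zero and uniformly separated. By (9), written for $\tilde S$, and Lemma 6, every equation $(0,\tilde a_\omega)$ has $\Psi_1=(0,\tilde S)$.

**Step 3: perturbing both coefficients.** For a target $\Psi^*\in(\mathcal H^3)^2$, define

$$\mathcal G(\theta)=\Psi_1^\theta-\dot\Psi_1^\theta+(b,2a)-\Psi^*+\mathcal L_\theta\Psi^* .$$

This is a smooth map from a ball about $(0,\tilde a_\omega)$ in $(\mathcal H^1)^2$ into the same space, and it is affine in $\Psi^*$. By (5),

$$\mathcal G(\theta)=(I-\mathcal L_\theta)(\Psi_1^\theta-\Psi^*).$$

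The operator $I-\mathcal L_\theta$ is triangular, and it is injective by Lemma 6. Thus $\mathcal G(\theta)=0$ implies $\Psi_1^\theta=\Psi^*$.

Take first $\Psi^*=(0,\tilde S)$. Then $\mathcal G(0,a)=(0,\tilde G(\tilde\nu a))$, and the first component of $\mathcal G$ is $F_1-\dot F_1+b$. So $\mathcal G$ vanishes at $(0,\tilde a_\omega)$, and its derivative there is triangular. By (4), the diagonal blocks are

$$B(1/\tilde a_\omega)\qquad\text{and}\qquad g\mapsto D\tilde G(\tilde r_\omega)(\tilde\nu g).$$

Both have uniformly bounded inverses. By Lemma 2, every $\Psi^*$ near $(0,\tilde S)$ in $(\mathcal H^3)^2$ equals $\Psi_1^{\theta_\omega}$, for all $\omega$, with $\theta_\omega$ uniformly close to $(0,\tilde a_\omega)$.

If $\Psi^*=(F,S)$ belongs to $(C_b^\infty)^2$, then so does $\theta_\omega$. Indeed, (5) gives

$$\dot\Psi_1^{\theta_\omega}=\begin{pmatrix}1+F'&F''\\ S'+2F&2+S''+4F'\end{pmatrix}\begin{pmatrix}b_\omega\\ a_\omega\end{pmatrix}.$$

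The determinant is uniformly close to $\tilde\nu$, hence bounded away from zero. Therefore $\theta_\omega$ is as regular as $\dot\Psi_1^{\theta_\omega}$, and induction with (7) gives $\theta_\omega\in\mathcal S$. In particular, $\tilde a_\omega\in C_b^\infty$.

Fix $\omega_0$. Let $\mathcal U$ be the set of $\theta\in\mathcal S$ that lie in a small open $(\mathcal H^1)^2$ ball about $(0,\tilde a_{\omega_0})$ and satisfy

$$\limsup_{x\to+\infty}b(x)<0<\liminf_{x\to-\infty}b(x).$$

This set is open for the $C_b^1$ norm, and it contains $(-\varepsilon\tanh,\tilde a_{\omega_0})$ for small $\varepsilon>0$. For $\theta\in\mathcal U$, apply the construction to $\Psi^*=\Psi_1^\theta$, and take $\theta$ itself as the member with index $\omega_0$. This proves assertions 1 and 2.

At $(0,\tilde a_\omega)$, the time derivative of the conditional variance is $\tilde r_\omega$. After shrinking the ball, every member of every family therefore satisfies

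$$\partial_t(S_t-F_t^2)\big|_{t=1}>0\quad\text{on }\mathbb R.\tag{10}$$

**Step 4: ergodicity.** For $\theta\in\mathcal U$, the function $F_1(x)=E_x\int_0^1b(X_t)\,dt$ satisfies $\operatorname{sign}(x)F_1(x)\le-c_0<0$ for large $|x|$. Every $\theta_\omega$ has this same $F_1$. Its coefficients are bounded, so for $0<\varepsilon\le1$,

$$E_xe^{\pm\varepsilon(X_1-x)}\le1\pm\varepsilon F_1(x)+C\varepsilon^2 .$$

For small $\varepsilon$ it follows that

$$E_x\cosh(\varepsilon X_1)\le(1-c_0\varepsilon/2)\cosh(\varepsilon x)+C'.$$

The transition density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. The geometric drift criterion (Meyn & Tweedie 1993, Theorem 15.0.1) gives geometric ergodicity and the integrability of $\cosh(\varepsilon x)$ under the invariant law. ∎

### 3.4 Consequence for the QML estimator

Theorem 3 produces ties in the contrast. It also gives a model in which no rule for breaking ties can help.

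**Theorem 7.** *Let $\theta\in\mathcal U$, and let $\theta'$ be another member of its family. For small $\eta>0$, consider the compact model*

$$\{\theta\}\cup\{\tau\theta':\ |\tau-1|\le\eta\}.$$

*Its members are ergodic and have pairwise different transition laws. If the data come from $\theta$, then for every $M\ge2$, with probability one, every QML estimator lies at supremum distance at least $c/2$ from $\theta$.*

**Proof.** For small $\eta$, all the $\tau\theta'$ lie at distance at least $c/2$ from $\theta$. They are ergodic, being constant time changes of $\theta'$. The generator of an ergodic scalar diffusion is self-adjoint for its invariant law, so it is the logarithm of the transition operator (Hansen & Scheinkman 1995). Hence the transition laws differ.

The moments of $\tau\theta'$ at time 1 are those of $\theta'$ at time $\tau$. By (10), $\partial_\tau U_M(\tau\theta')|_{\tau=1}$ is a polynomial of degree exactly two in the last observation. That observation has a density given the earlier ones, so the derivative is almost surely nonzero. Consequently,

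$$\min_\tau U_M(\tau\theta')<U_M(\theta')=U_M(\theta).\qquad∎$$

The error in Theorem 7 belongs to the exact QML estimator. It cannot be removed by collecting more data or by computing the moments more accurately.

## 4 Second-order equations

Let $Z=(X,V)\in\mathbb R^n\times\mathbb R^n$ solve

$$dX=V\,dt,\qquad dV=b(Z)\,dt+\sigma(Z)\,dW .$$

With $a=\sigma\sigma^\top/2$, the generator is $L=v\cdot\partial_x+b\cdot\partial_v+a:\partial_v^2$. The equation is called *admissible* if:

- $b$ and $\sigma$ are smooth;
- $a(x,v)$ is positive definite for all $v$ and for all $x$ in an open dense set;
- solutions are global, and $E_z\sup_{t\le T}|Z_t|^p$ is locally bounded in $z$ for all $p$ and $T$.

Let $f$ range over the monomials $x_i$ and $x_ix_j$, $i\le j$, and put

$$u_f(z)=E_zf(X_\delta),\qquad r_f(z)=E_z\big[V_\delta\cdot\nabla f(X_\delta)\big]-v\cdot\partial_xu_f(z).$$

Both functions are determined by $\mu$ and $\Sigma$.

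**Theorem 8.** *For an admissible equation and every $\delta>0$, the functions $u_f$ are smooth where $a$ is positive definite, and there*

$$b\cdot\partial_vu_f+a:\partial_v^2u_f=r_f.\tag{11}$$

**Proof.** Write $P_tg(z)=E_zg(Z_t)$. For $g\in C_c^\infty$ and coefficients cut off outside a ball, $P_tg$ is a classical solution of the backward equation. Remove the cutoff, and then approximate $f$ by such functions $g$. Both limits are pointwise and locally bounded. Hence $(\partial_t-L)P_tf=0$ in the sense of distributions.

The function $P_tf(z)$ is continuous in $(t,z)$, by continuity in probability and the moment bounds. Where $a$ is positive definite, the noise fields and their brackets with the drift span $\mathbb R^{2n}$. By the hypoellipticity theorem of Hörmander (1967), $P_tf$ is smooth there for $t>0$.

Finally, $f(X_t)=f(x)+\int_0^tV_s\cdot\nabla f(X_s)\,ds$, so $\partial_tP_tf=P_t(v\cdot\nabla f)$. Setting $t=\delta$ gives (11). ∎

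System (11) has $n+n(n+1)/2$ equations for the same number of unknown entries of $b(z)$ and $a(z)$. Let $D(z)$ be its determinant. For $n=1$, write $u_1,u_2,r_1,r_2$ for the functions associated with $x$ and $x^2$, and use primes for derivatives in $v$. Wherever $D=u_1'u_2''-u_2'u_1''$ is nonzero,

$$b=\frac{r_1u_2''-r_2u_1''}{D},\qquad a=\frac{r_2u_1'-r_1u_2'}{D}.$$

The commutation $LP_\delta=P_\delta L$ behind (11) is also the basis of the moment conditions of Hansen & Scheinkman (1995). What closes the system here is that $Lf$ contains no unknown coefficient and is again a polynomial of degree at most two.

The determinant can vanish identically, as it does for a linear oscillator sampled at half its period. The next two theorems give identification for every $\delta$. Let $\mathcal K$ be the class of equations such that $b+x+2v$ and $a$ belong to $C_b^\infty$ and $a$ is uniformly positive definite. With the $C_b^\infty$ topology, it is a Baire space.

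**Theorem 9.** *For every $\delta>0$ and every $n$, there is a dense $G_\delta$ subset of $\mathcal K$ whose members are determined by $\mu$ and $\Sigma$ among all admissible equations.*

**Proof.** The first task is to show that $D(z)$ is continuous on $\mathcal K$ and analytic along segments. Put

$$\|g\|^2=\sum_{|\gamma|\le n+3}\int|\partial^\gamma g|^2(1+|z|^2)^{-n-4}\,dz .$$

This norm controls the local $C^2$ norms. For $\theta=(b,a)\in\mathcal K$, the derivatives of the stochastic flow have uniformly bounded moments. So $P_t$ preserves the smooth functions whose derivatives of all orders are $O(1+|z|^2)$.

Let $\zeta=(\beta,\alpha)$ be a $C_b^\infty$ perturbation of $\theta$, and let $\mathcal A=\beta\cdot\partial_v+\alpha:\partial_v^2$. Denote by $g=Th$ the solution of $\dot g=Lg+\mathcal Ah$ with $g(0)=0$. The commutators of $L$ with the derivatives in the norm are bounded by $C(\|g\|+\|\partial_vg\|)$. Integration by parts, with one derivative in $v$ moved off $\mathcal Ah$, gives

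$$\frac d{dt}\|g\|^2+c\|\partial_vg\|^2\le C\|g\|^2+C\|\zeta\|_{C_b^{n+4}}^2\|\partial_vh\|^2 .$$

Thus $T$ has norm at most $C\|\zeta\|_{C_b^{n+4}}$ for the norm $\big(\sup_{t\le\delta}\|g\|^2+\int_0^\delta\|\partial_vg\|^2dt\big)^{1/2}$. Duhamel's formula then yields, for small $s$,

$$P_\cdot^{\theta+s\zeta}f=\sum_{j\ge0}s^jT^jP_\cdot^\theta f .$$

This proves continuity and analyticity.

For $\theta_0=(-x-2v,I)$, the variable $X_\delta$ has constant covariance and mean $e^{-\delta}((1+\delta)x+\delta v)$. If $\mathcal Au_f(z)=0$ for all $f$, the linear monomials give $\beta(z)=0$, and the quadratic ones then give $\alpha(z)=0$. Hence $D(z)\ne0$ at $\theta_0$. On the segment from any $\theta$ to $\theta_0$, the function $D(z)$ therefore has finitely many zeros. The set $\{\theta:D(z)\ne0\}$ is consequently open and dense.

Intersect these sets over a countable dense set of points $z$. For $\theta$ in the intersection, $D$ is nonzero on an open dense subset of $\mathbb R^{2n}$. By (11), a moment equivalent admissible equation has the same $b$ and $a$ on a dense set, and hence everywhere. ∎

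For an individual equation, it can suffice to know how the solution behaves at large initial velocities.

**Theorem 10.** *Consider an admissible equation with $b$ and $a$ polynomial in $v$. Suppose that for each $x$ there are a nonempty open set $O\subset\mathbb R^n$, numbers $c_R>0$, and a smooth map $\varphi:O\to\mathbb R^n$ with invertible Jacobian, such that*

$$\sup_{v\in O}E_{(x,Rv)}\big|X_\delta/c_R-\varphi(v)\big|^2\to0\qquad(R\to\infty).\tag{12}$$

*Then $\mu$ and $\Sigma$ determine $b$ and $a$ among all admissible equations with coefficients polynomial in $v$.*

**Proof.** Let $\mathcal A$ be the difference between the generator and that of a moment equivalent equation of this kind. Fix $x$ in the dense set where both diffusion matrices are positive definite. Then $\mathcal A$ acts only on $v$, has polynomial coefficients, and annihilates every $u_f(x,\cdot)$ by (11).

Suppose that $\mathcal A\ne0$ at this $x$. Write $\mathcal A=\sum_{j\le k}\mathcal A_j$, where $\mathcal A_j$ collects the terms $v^\rho\partial^\gamma$ with $|\rho|-|\gamma|=j$, and $\mathcal A_k\ne0$. The rescaled functions $u_f(x,Rv)/c_R^{\deg f}$ are annihilated by $\sum_jR^{j-k}\mathcal A_j$. By (12), they converge locally uniformly on $O$ to $f(\varphi)$. Passing to the limit in distributions gives

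$$\mathcal A_k\varphi_i=0,\qquad \mathcal A_k(\varphi_i\varphi_l)=0 .$$

Write $\mathcal A_k=\beta\cdot\partial_v+\alpha:\partial_v^2$. The product rule gives $\nabla\varphi_i^\top\alpha\nabla\varphi_l=0$ for all $i,l$. So $\alpha=0$ on $O$, and then $\beta=0$ on $O$. These coefficients are polynomials, so $\mathcal A_k=0$, a contradiction. Continuity in $x$ completes the proof. ∎

Condition (12) holds, for instance, when $b=\psi(x)-\gamma v$ and $\sigma=\sigma(x)$, with $\psi$ and $\sigma$ bounded and $\gamma>0$. In that case $c_R=R$ and $\varphi(v)=(1-e^{-\gamma\delta})v/\gamma$.

Since $\delta$ does not appear in (11), Theorems 9 and 10 remain true when the competing equation is sampled at a different period.

## 5 Test equations

Examples 3 and 4 of Jimenez (2012) are the Van der Pol oscillators with random input and with random frequency. Both have the form

$$dX=V\,dt,\qquad dV=\big(-(X^2-1)V+c_1+c_2X\big)dt+(c_3+c_4X)\,dW,\qquad (c_3,c_4)\ne(0,0).\tag{13}$$

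**Theorem 11.** *Equation (13) is admissible. For every $\delta>0$, its conditional mean and variance determine its drift and diffusion coefficient among all admissible equations with coefficients polynomial in $v$.*

**Proof.** The Liénard variable $Y=V+X^3/3-X$ satisfies

$$dY=(c_1+c_2X)\,dt+(c_3+c_4X)\,dW,\qquad \dot X=Y-X^3/3+X .$$

Since $|X|$ decreases whenever $|X|^3/3-|X|>|Y|$,

$$\sup_{s\le t}|X_s|\le|x|+C\big(1+\sup_{s\le t}|Y_s|\big)^{1/3}.$$

Let $y=Y_0$ and $Y^*=\sup_{t\le T}|Y_t-y|$, taken first up to a localizing time. For $p\ge3$, the Burkholder–Davis–Gundy inequality gives

$$E(Y^*)^p\le C\big((1+|x|)^p+|y|^{p/3}+E(Y^*)^{p/3}\big).$$

Young's inequality absorbs the last term. Removing the localization proves admissibility. It also shows that $Y^*/y\to0$ in every $L^p$ as $y\to\infty$ with $x$ fixed.

Put $\xi_t=X_t/y^{1/3}$. The variable $\sup_{t\le\delta}|\xi_t|$ is bounded in every $L^p$, and

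$$\dot\xi_t=y^{2/3}\big(1-\xi_t^3/3+e_t\big),\qquad e_t=(Y_t-y)/y+y^{-2/3}\xi_t .$$

Here $\xi_0\to0$, and $\sup_{t\le\delta}|e_t|\to0$ in probability. Comparison with the equations in which $e_t$ is replaced by small constants shows that $\xi_\delta\to3^{1/3}$ in probability, and hence in $L^2$.

For the initial velocity $Rv$ one has $y=Rv+x^3/3-x$. Thus (12) holds with $O=(1,2)$, $c_R=R^{1/3}$ and $\varphi(v)=(3v)^{1/3}$, and Theorem 10 applies. ∎

For these two models, the identifiability assumed by Jimenez (2012) therefore holds at every sampling period, up to the sign of the noise coefficient.

## 6 Conclusions

Smoothness, uniform ellipticity and geometric ergodicity do not make a scalar diffusion identifiable from its first two conditional moments. On an open set of such equations, each member is moment equivalent to uncountably many others, although their transition laws differ. Exact QML estimation can then be inconsistent in a model that the transition law identifies.

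For completely observed second-order equations, the same two moments satisfy an explicit linear system for the coefficients. At every sampling period, this identifies generic smooth equations and the Van der Pol test equations.

Theorem 3 is an existence result, and a particular parametric family may contain no moment equivalent pair. For scalar models, the absence of such pairs has to be checked case by case. Whether some fixed larger number of conditional moments determines every ergodic scalar diffusion is not settled here.
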